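# How close is the Sinkhorn algorithm with deletions and insertions to the mean ε-assignment?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An ε-assignment between two finite sets $V_1$ and $V_2$ pairs some elements of $V_1$ with distinct elements of $V_2$, deletes the rest of $V_1$ and inserts the rest of $V_2$. Brun, Gaüzère, Bougleux and Yger [4] replace this discrete object by a differentiable one. They scale a nonnegative matrix $A$, whose last column and last row score deletions and insertions, into an ε-bi-stochastic matrix $B$ (see also [7]).

The same matrix defines a second soft assignment. Draw an ε-assignment with probability proportional to the product of the entries of $A$ that it selects, and let $P$ be its mean. This is the exact softmax over all ε-assignments. If both sets have two elements and $A$ is filled with ones, there are seven ε-assignments, and

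$$
P=\begin{pmatrix}2/7&2/7&3/7\\2/7&2/7&3/7\\3/7&3/7&1\end{pmatrix},\qquad
B=\begin{pmatrix}1/4&1/4&1/2\\1/4&1/4&1/2\\1/2&1/2&1\end{pmatrix}.
$$

We ask when *every* entry of $B$ is close, in relative terms, to the corresponding probability in $P$.

For the classical Sinkhorn algorithm, small entries are not enough. The adjacency matrix of a $d$-regular bipartite graph scales to entries $1/d$. Yet, for every $d\ge3$, an edge may belong to a random perfect matching with probability arbitrarily close to $1$ [1, Theorem 1.7].

Deletions and insertions change the answer. Let $\eta$ be the largest ratio of a substitution entry of $B$ to the deletion entry of its row or the insertion entry of its column. We prove that, for all sizes and all weights,

$$
\frac1{1+\eta}\le\frac{P_{i\epsilon}}{b_{i\epsilon}},\ \frac{P_{\epsilon j}}{b_{\epsilon j}}\le1+\eta,
\qquad
\frac1{(1+\eta)^2}\le\frac{P_{ij}}{b_{ij}}\le(1+\eta)(1+2\eta).
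$$

The accuracy of the algorithm can thus be read from its own output.

The closest earlier result is due to Kahn and Kim [12]. Using self-avoiding walks, they show that a uniform random matching of a $d$-regular graph misses each vertex with probability $(1+o(1))d^{-1/2}$. The analogue for hypergraphs is false [13]. For bipartite graphs, our bound gives the optimal error term $O(1/d)$ in their theorem, and removes the assumptions of regularity and equal weights. Their theorem also covers non-bipartite graphs, which ours does not.

For perfect matchings, scaling serves as a heuristic for marginals in [3], and asymptotic results for dense instances are given in [8, 16]. General estimates of partition functions [5, 14, 15] allow errors exponential in the size, so they do not control a single entry. Marginals can also be estimated by correlation decay [2] or by sampling [17], but these methods do not relate them to $B$.

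Section 2 fixes the notations. Section 3 proves the main tool, an inequality which ties the exact probabilities to the scaling equation with one term left out. Its three lemmas are classical in substance, while the upper bound of Theorem 3.4 is, to our knowledge, new. Section 4 compares $B$ with $P$, also when the last row and column contain zeros, and Section 5 compares their gradients. Section 6 gives an algorithm whose iterates are certified bounds. Section 7 presents applications and shows that the estimates are sharp.

## 2 Definitions and notations

Let $V_1$ and $V_2$ be disjoint sets of sizes $n$ and $m$, whose elements are called rows and columns, and let $V=V_1\cup V_2$. Matrices are nonnegative, are indexed by $(V_1\cup\{\epsilon\})\times(V_2\cup\{\epsilon\})$, and have corner entry $1$. An *operation* is a substitution $(i,j)$, a deletion $(i,\epsilon)$ or an insertion $(\epsilon,j)$.

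We write $a_i=a_{i\epsilon}$ and $a_j=a_{\epsilon j}$, and call these the *edit entries*. We also put $a_{ji}=a_{ij}$, and $a_{uv}=0$ when $u$ and $v$ lie in the same set. Edit entries of $A$ and $B$ are assumed positive unless stated otherwise.

**Definition 1 (ε-bi-stochastic matrix [4]).** A nonnegative matrix $B$ is ε-bi-stochastic if $b_v+\sum_{u\in V}b_{uv}=1$ for every $v\in V$. The matrices with entries in $\{0,1\}$ satisfying these equations are the ε-assignments.

**Definition 2 (mean ε-assignment).** The weight of an ε-assignment $X$ is $\prod_{e:X_e=1}a_e$. We draw $X$ with probability proportional to its weight and set $P=\mathbb E X$.

This law is the monomer-dimer model of [9]. For $W\subseteq V$, let $Z(W)$ be the total weight of the ε-assignments between $W\cap V_1$ and $W\cap V_2$, with $Z(\emptyset)=1$. For $v\in W$, put
$$r_v^W=Z(W-v)/Z(W),\qquad r_v=r_v^V.$$
Splitting according to the operation which involves $v$ gives

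$$Z(W)=a_vZ(W-v)+\sum_{u\in W-v}a_{uv}Z(W-v-u).\tag{1}$$

Moreover,

$$P_v=a_vr_v,\qquad P_{ij}=a_{ij}\,r_i\,r_j^{V-i}.\tag{2}$$

The algorithm of [4] computes $b_v=a_vx_v$ and $b_{ij}=x_ia_{ij}x_j$, where $x$ solves

$$x=\Psi(x),\qquad \Psi_v(x)=\Big(a_v+\sum_u a_{uv}x_u\Big)^{-1}.\tag{3}$$

Scaling multiplies all weights by $\prod_vx_v$, so $A$ and $B$ define the same law. We need the following standard facts (compare [4, 10]).

**Lemma 2.1.** *Equation (3) has a unique positive solution, which is the limit of the iterates $\Psi^p(0)$. If each edit entry is multiplied by a factor in $[e^{-t},e^t]$, then so is each $x_v$.*

*Proof.* For positive vectors $x,x'$, put $K=\max_v\max(x_v/x'_v,\,x'_v/x_v)$.

The map $\Psi$ reverses the order. Its even and odd iterates at $0$ therefore converge monotonically to positive vectors with $x'=\Psi(x)$ and $x=\Psi(x')$. If $K>1$, then $a_v>0$ gives $1/x'_v<K/x_v$ and $1/x_v<K/x'_v$ for all $v$. This contradicts the definition of $K$, so $x=x'$.

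If instead $x$ and $x'$ solve the original and the perturbed equation, the same contradiction arises when $K>e^t$. The case $t=0$ gives uniqueness. ∎

**Definition 3 (substitution ratios).** With maxima over $V_1\times V_2$, we set
$$\eta_1=\max\frac{b_{ij}}{b_{i\epsilon}},\qquad \eta_2=\max\frac{b_{ij}}{b_{\epsilon j}},\qquad\eta=\max(\eta_1,\eta_2).$$

## 3 A two-step inequality

Equation (1) expresses the ratios of $W$ through those of smaller and smaller sets. We replace it by inequalities which involve a single set.

**Lemma 3.1 (Heilmann and Lieb [9]).** *If the edit entries are complex numbers with positive real parts, then $Z(W)\ne0$ and $\operatorname{Re}r_v^W>0$ for all $v\in W\subseteq V$.*

*Proof.* By (1) and induction on $|W|$, the number $Z(W)/Z(W-v)=a_v+\sum_{u\in W-v}a_{uv}r_u^{W-v}$ has a positive real part. ∎

**Lemma 3.2.** *Let $f$ be a real vector indexed by the rows of $W$. Let $\phi(t)$ be the value of $Z(W)$ when each deletion entry $a_k$ is replaced by $a_k+tf_k$. Then $\phi(0)\phi''(0)\le\phi'(0)^2$.*

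*Proof.* Given a nonreal $t$, choose $\omega$ with $|\omega|=1$, $\operatorname{Re}\omega>0$ and $\operatorname{Re}(\omega t)=0$. Multiply the deletion entries by $\omega$ and the insertion entries by $\omega^{-1}$. This multiplies $Z(W)$ by $\omega^{|W\cap V_1|-|W\cap V_2|}$, and all edit entries now have positive real parts. Hence $\phi(t)\neq0$ by Lemma 3.1.

The roots $t_s$ of $\phi$ are thus real and nonzero, and $(\log\phi)''(0)=-\sum_st_s^{-2}\le0$. ∎

For any column $j$, whether or not it lies in $W$, put
$$s_j^W=a_j+\sum_{k\in W\cap V_1}a_{kj}r_k^W.$$
By (1), $r_j^Ws_j^{W-j}=1$ for $j\in W$. The next lemma is a form of the Alexandrov–Fenchel inequality for permanents, used in [6].

**Lemma 3.3.** *Let $H\subseteq V$. For every column $j\in H$ we have $r_j^Hs_j^H\le1$. For distinct columns $j,l\in H$ we have*
$$r_j^Hs_j^{H-l}+r_l^Hs_l^{H-j}\le2.$$

*Proof.* We begin with the second claim. Regard partition functions as polynomials in the deletion entries, so that $\partial_kZ(W)=Z(W-k)$ for a row $k\in W$. Let $Y=Z(H-j-l)$. Put $D_j=a_j+\sum_{k\in H\cap V_1}a_{kj}\partial_k$, and define $D_l$ likewise. These operators commute, and (1) gives

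$$Z(H-l)=D_jY,\quad Z(H-j)=D_lY,\quad Z(H)=D_jD_lY,\quad s_j^{H-l}=\frac{D_j^2Y}{D_jY}.$$

Let $\alpha_j,\alpha_l>0$ be the values of $D_jY$ and $D_lY$ at the given entries. The operator $D=\alpha_lD_j-\alpha_jD_l$ has the form $c+\sum_kf_k\partial_k$ with real constants. Take $\phi$ as in Lemma 3.2, for the set $H-j-l$ and this vector $f$. At the given entries, $0=DY=c\phi(0)+\phi'(0)$. Consequently

$$D^2Y=c^2\phi(0)+2c\phi'(0)+\phi''(0)=\phi''(0)-\frac{\phi'(0)^2}{\phi(0)}\le0.$$

This reads $\alpha_l^2D_j^2Y+\alpha_j^2D_l^2Y\le2\alpha_j\alpha_lZ(H)$. Dividing by $\alpha_j\alpha_lZ(H)$ proves the second claim.

For the first claim, apply the second after adjoining a column $l$ with $a_l=1$ and all $a_{kl}=0$. This column changes no other ratio, and has $r_l=s_l=1$. ∎

**Theorem 3.4.** *For all $v\in W\subseteq V$,*

$$
a_v+\sum_{u\in W}a_{uv}r_u^W\ \le\ \frac1{r_v^W}\ \le\ a_v+\sum_{u\in W}\frac{a_{uv}}{a_u+\sum_{w\in W-v}a_{uw}r_w^W}.\tag{4}
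$$

*Proof.* The lower bound is the first claim of Lemma 3.3, or its transpose.

For the upper bound we may assume that $v=i$ is a row. Let $H=W-i$, and let $j,l$ range over $(W\cap V_2)\cup\{\epsilon\}$. We use the conventions $H-\epsilon=H$ and $r_\epsilon=s_\epsilon=1$ for every superscript. By (1), the numbers

$$\pi_l=a_{il}\frac{Z(H-l)}{Z(W)}=a_{il}\,r_i^W r_l^H$$

sum to $1$. Put $t_{jl}=r_j^Hs_j^{H-l}$. Then $t_{jj}=t_{\epsilon l}=1$, and Lemma 3.3 gives $t_{jl}+t_{lj}\le2$ for all $j,l$. Hence

$$\sum_{j,l}\pi_j\pi_lt_{jl}\le1.\tag{5}$$

For a row $k\in H$, expand $Z(W-k)$ at $i$ by (1) and divide by $Z(W)$. This gives $r_k^W=\sum_l\pi_lr_k^{H-l}$. The denominators in (4) therefore satisfy

$$\sigma_j:=a_j+\sum_{k\in H\cap V_1}a_{kj}r_k^W=\sum_l\pi_ls_j^{H-l}.$$

With $\sigma_\epsilon=1$, inequality (5) becomes $\sum_j\pi_jr_j^H\sigma_j\le1$. By convexity of $y\mapsto1/y$,

$$1\le\sum_j\frac{\pi_j}{r_j^H\sigma_j}=r_i^W\sum_j\frac{a_{ij}}{\sigma_j},$$

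which is the upper bound. ∎

If the term $w=v$ were restored, the right side of (4) would describe two steps of the iteration (3). The estimates below measure the effect of this one missing term.

## 4 Deviation of the scaled matrix from the mean assignment

Since $A$ and $B$ define the same law, we take $A=B$ in this section. By (2), we then have to show that the ratios $r$ are close to $1$.

### 4.1 Positive edit entries

**Proposition 4.1.** *Suppose that $W$ omits at most $q-1$ rows, and any number of columns. Then, for all rows $i$ and columns $j$ of $W$,*
$$r_i^W\ge\frac1{1+q\eta_2},\qquad r_j^W\le1+q\eta_2.$$
*The transposed statement holds with $\eta_1$.*

*Proof.* For every column $j$, every set $I$ of at most $q$ rows and every $\mu>0$,

$$b_j+\mu\sum_{k\in V_1\setminus I}b_{kj}\ \ge\ b_j+\mu(1-b_j-q\eta_2b_j)\ =\ \mu+b_j\big(1-\mu(1+q\eta_2)\big).\tag{6}$$

Let $i$ minimize $r_i^W$ among the rows of $W$, and let $\mu$ be this minimum. Suppose that $\mu(1+q\eta_2)<1$. By (6) with $I=(V_1\setminus W)\cup\{i\}$, the denominator attached to each column on the right of (4) exceeds $\mu$. Since also $\mu<1$ and $b_i>0$,

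$$\frac1\mu<\frac1\mu\Big(b_i+\sum_jb_{ij}\Big)=\frac1\mu,$$

a contradiction. This proves the first bound.

Now take $\mu=1/(1+q\eta_2)$ and $I=V_1\setminus W$. The lower bound in (4), together with (6), gives $1/r_j^W\ge\mu$. ∎

**Theorem 4.2.** *For every matrix with positive edit entries,*

$$\frac1{1+\eta_2}\le\frac{P_{i\epsilon}}{b_{i\epsilon}}\le1+\eta_1,\qquad \frac1{1+\eta_1}\le\frac{P_{\epsilon j}}{b_{\epsilon j}}\le1+\eta_2,\tag{7}$$

$$\frac{b_{ij}}{(1+\eta)^2}\le P_{ij}\le(1+\eta)(1+2\eta)\,b_{ij}.\tag{8}$$

*If the operations $e_1,\dots,e_k$ involve disjoint subsets of $V$, the probability that all of them occur is within a factor $(1+(k+1)\eta)^{2k}$ of $b_{e_1}\cdots b_{e_k}$.*

*Proof.* Proposition 4.1 and its transpose, with $q=1$, give (7). They also give $(1+\eta_1)^{-1}\le r_j^{V-i}\le1+2\eta_2$, and (8) follows from (2).

Let $T$ be the set of elements involved in $e_1,\dots,e_k$. It contains at most $k$ rows and $k$ columns, and the probability equals $b_{e_1}\cdots b_{e_k}Z(V\setminus T)/Z(V)$. The last quotient is a product of at most $2k$ ratios, each covered by Proposition 4.1 and its transpose with $q=k+1$. ∎

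In particular, any $o(\eta^{-1/2})$ disjoint operations are asymptotically independent, however close they lie to each other. For distant events, approximate independence goes back to [11].

### 4.2 Vanishing edit entries

A few very small edit entries can make $\eta$ large. It is in fact enough that edit operations be reached quickly.

Let $\hat B$ be the $n\times m$ block of substitution entries, and let $\beta$ be its largest entry. With $\|\cdot\|_\infty$ the largest row sum, put

$$\tau=\max\Big(\Big\|\sum_{p\ge0}(\hat B\hat B^T)^p\Big\|_\infty,\ \Big\|\sum_{p\ge0}(\hat B^T\hat B)^p\Big\|_\infty\Big).$$

Consider the walk which moves from $v$ to $u$ with probability $b_{uv}$ and stops with probability $b_v$. Then $\tau$ is its largest mean lifetime, counted in double steps. The matrix $\hat B\hat B^T$ also governs the convergence of the algorithm: it is the limit of the leading block of the matrices $L_pC_p^T$ of [4].

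**Theorem 4.3.** *Let $B$ be any ε-bi-stochastic matrix, possibly with zero edit entries. If $7\beta\tau<1$, then every operation $e$ satisfies*
$$(1-4\beta\tau)\,b_e\le P_e\le\frac{b_e}{1-7\beta\tau}.$$

*Proof.* The bipartite matching polytope is integral, so $B$ is a convex combination of ε-assignments. Hence $Z(V)>0$, and $P$ is continuous at $B$. Multiplying $\hat B$ by a factor slightly below $1$, and completing the sums to $1$, makes the edit entries positive without increasing $\beta$ or $\tau$. We may thus assume them positive.

Let $q\in\{1,2\}$, and let $W$ omit at most $q-1$ rows. Put $z_k=1/r_k^W$ for the rows of $W$, and $z_k=0$ for the other rows. For a row $i\in W$ and a column $j$, the numbers $b_j$ and $b_{kj}$, $k\in W-i$, sum to at least $1-q\beta$. By the Cauchy–Schwarz inequality,

$$(1-q\beta)^2\le\Big(b_j+\sum_{k\in W-i}b_{kj}r_k^W\Big)\Big(b_j+\sum_{k\in V_1}b_{kj}z_k\Big).$$

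With $Q=\hat B\hat B^T$, the upper bound in (4) now gives

$$(1-q\beta)^2z_i\le b_i+\sum_{j\in V_2}b_{ij}\Big(b_j+\sum_{k\in V_1}b_{kj}z_k\Big)=1+\big(Q(z-\mathbf 1)\big)_i.$$

This also holds, trivially, for $i\notin W$. Writing $\bar z=\max_kz_k$, we obtain
$$z-\mathbf 1\le Q(z-\mathbf 1)+2q\beta\bar z\,\mathbf 1.$$
Since $Q\ge0$ and $Q^p\to0$, iteration yields $\bar z-1\le2q\beta\tau\bar z$. Using the lower bound in (4) for the columns, we conclude that

$$r_i^W\ge1-2q\beta\tau,\qquad \frac1{r_j^W}\ge(1-2q\beta\tau)\big(1-(q-1)\beta\big).$$

The transposed bounds hold as well. Thus $r_v$ lies between $1-2\beta\tau$ and its inverse, and
$$1-2\beta\tau\le r_j^{V-i}\le\frac1{(1-4\beta\tau)(1-\beta)}.$$
The theorem follows from (2) and $\tau\ge1$. ∎

## 5 From gradients to covariances

When edit costs are learned, one differentiates $B$ with respect to the edit entries of $A$. For the exact mean, $\partial P_e/\partial\log a_v=\operatorname{Cov}(X_e,X_v)$. The two gradients agree up to a dimension-free error.

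**Theorem 5.1.** *There is an absolute constant $C$ such that, if $0<\eta\le1/3$, every operation $e$ satisfies*

$$\sum_{v\in V}\Big|\operatorname{Cov}(X_e,X_v)-\frac{\partial b_e}{\partial\log a_v}\Big|\le C\,\eta\log(1/\eta)\,b_e.$$

*Proof.* We may assume $a_e>0$. Fix $f\in[-1,1]^V$ and replace each $a_v$ by $a_v(t)=a_v\exp(tf_v)$. It suffices to bound $|P_e'(0)-b_e'(0)|$ uniformly in $f$.

In the strip $|\operatorname{Im}t|<\pi/2$, the edit entries have positive real parts. The coordinates of $\Psi^p(0)$ are holomorphic there, have nonnegative real parts, and are bounded in modulus by $1/\operatorname{Re}a_v(t)$. They converge for real $t$ by Lemma 2.1. By Vitali's theorem, they converge in the whole strip to a holomorphic solution $x(t)$ of (3), and (3) then gives $\operatorname{Re}x_v(t)>0$.

By (2) and Lemma 3.1, $F(t)=\log(P_e(t)/b_e(t))$ is a signed sum of at most four logarithms of holomorphic functions $g$ with positive real part. Schwarz's lemma on discs of radius $1/2$ gives $|g'/g|\le4$ for $|\operatorname{Im}t|\le1$. Hence $|F'|\le16$ there.

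For real $t$, the identity $b_{uv}/b_v=a_{uv}x_u/a_v$ and Lemma 2.1 give $\eta(t)\le\eta\exp(2|t|)$. By Theorem 4.2, $|F(t)|\le3\eta\exp(2|t|)$.

The function $G(t)=F(t)\exp(-t^2)$ is therefore $O(1)$ on $|\operatorname{Im}t|\le1$ and $O(\eta)$ on the real line, with absolute constants. The three-lines theorem gives $|G(t)|=O(\eta^{1-|\operatorname{Im}t|})$. Cauchy's estimate on the circle of radius $1/\log(1/\eta)$ then gives
$$|F'(0)|=|G'(0)|=O(\eta\log(1/\eta)).$$

Finally, $P_e'-b_e'=P_eF'+(P_e-b_e)(\log b_e)'$. At $t=0$ we have $|(\log b_e)'|\le2$ by Lemma 2.1, and $|P_e-b_e|=O(\eta b_e)$ by Theorem 4.2. ∎

## 6 An iterative algorithm with certified bounds

Theorem 3.4 suggests a small change to the scaling iteration. Define

$$\Phi_v(y)=\Big(a_v+\sum_u\frac{a_{uv}}{a_u+\sum_{w\ne v}a_{uw}y_w}\Big)^{-1},\qquad y^{(p)}=\Phi^p(0).$$

One step costs $O(nm)$ operations, since each denominator is a full sum minus one term. Leaving out a term is familiar from belief propagation [18]. Here it is done in only one of the two half-steps, and the outcome is a rigorous bound.

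**Theorem 6.1.** *For every $p$ and every $v\in V$,*
$$a_vy_v^{(p)}\le P_v\le a_v\Psi_v(y^{(p)}).$$
*These intervals are nested, and their intersection is contained in $[\,b_v/(1+\eta),\ (1+\eta)b_v\,]$.*

*Proof.* Inequality (4) says that $\Phi(r)\le r\le\Psi(r)$. Since $\Phi$ preserves the order, induction gives $y^{(p)}\le y^{(p+1)}\le r$. Since $\Psi$ reverses it, $r\le\Psi(y^{(p+1)})\le\Psi(y^{(p)})$.

Replacing $A$ by $B$ divides $y_v^{(p)}$ and $\Psi_v(y^{(p)})$ by $x_v$, and so leaves the intervals unchanged. Take $A=B$. The limit $y$ is positive and satisfies $y=\Phi(y)$. The argument of Proposition 4.1, with $W=V$, $q=1$ and $y$ in place of $r$, gives $y_v\ge1/(1+\eta)$ and $\Psi_v(y)\le1+\eta$. ∎

## 7 Examples

### 7.1 Random matchings of bipartite graphs

**Corollary 7.1.** *Draw a matching $M$ of a bipartite graph with probability proportional to $\lambda^{|M|}$. Let $x$ be the positive solution of $x_v=1/(1+\lambda\sum_{u\sim v}x_u)$. For every vertex $v$, the probability that $M$ misses $v$ is within a factor $1+\lambda\max_ux_u$ of $x_v$.*

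*If the graph is $d$-regular with $n$ vertices on each side, then $x_v=x=2/(1+\sqrt{1+4\lambda d})$ and $\eta=\lambda x\le\sqrt{\lambda/d}$. If moreover $\eta\le1/3$, then*
$$\operatorname{Var}|M|=nx\Big(\frac{1-x}{2-x}+O(\eta\log(1/\eta))\Big).$$

*Proof.* Put $\lambda$ on the edges and $1$ in the edit entries. Then $b_v=x_v$, and $b_{uv}/b_v=\lambda x_u$ on edges, so Theorem 4.2 gives the first claim.

In the regular case, multiply all deletion entries by $\exp(t)$. The common value $b(t)$ of the edit entries of $B$ solves $b+\lambda d\exp(-t)b^2=1$, whence $b'(0)=x(1-x)/(2-x)$. Since $\operatorname{Var}|M|=\sum_{i,k\in V_1}\operatorname{Cov}(X_i,X_k)$, Theorem 5.1 applies. ∎

For $\lambda=1$, every vertex is thus missed with probability $d^{-1/2}+O(1/d)$, and
$$\operatorname{Var}|M|=\frac n{2\sqrt d}\Big(1+O\Big(\frac{\log d}{\sqrt d}\Big)\Big).$$
This sharpens both parts of the theorem of Kahn and Kim for bipartite graphs.

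### 7.2 Sharpness of the bounds

**The order $\eta$ is attained by regular graphs.** In $K_{d,d}$, the number $U$ of deleted rows satisfies
$$\lambda(k+1)^2\Pr(U=k+1)=(d-k)\Pr(U=k).$$
Summing over $k$ gives $\lambda\mathbb EU^2=d-\mu$, where $\mu=\mathbb EU$. The prediction $\mu_0=dx$ satisfies $\lambda\mu_0^2=d-\mu_0$. Hence
$$(\mu_0-\mu)\big(1+\lambda(\mu_0+\mu)\big)=\lambda\operatorname{Var}U.$$

For $1\le\lambda=o(d)$, Corollary 7.1 gives $\mu\sim\mu_0\sim1/\eta$ and $\operatorname{Var}U\sim\mu_0/2$. Thus $\mu_0-\mu\to1/4$, and
$$P_v/b_v=1-(1/4+o(1))\,\eta.$$
For $\lambda=1$ this means $b_v-P_v\sim1/(4d)$. For $\lambda=4d$ we have $\mu\le\mathbb EU^2\le1/4$, while $\mu_0\to1/2$. The range $\lambda=o(d)$, in which $P_v\sim b_v$, therefore cannot be extended to $\lambda=O(d)$.

**Each bound in (7) is optimal for every positive value of its parameter.** Fix $\theta>0$, an integer $d>1+1/\theta$ and a large integer $N$. Put $b=(1-1/N)/d$ and $g=1-b-b/\theta>0$. Build a tree of depth $2L$, rooted at a row, as follows:

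- each row which is not a leaf has $d$ children, joined to it by entries $b$;
- each column has $N$ children, joined to it by entries $g/N$.

Complete all sums to $1$ by edit entries. These are positive, and $\eta_2=\theta$ for large $N$.

Let $\rho_s$ be the limit, as $N\to\infty$, of the ratio $r$ of a row within its own subtree of height $2s$. Applying (1) twice gives
$$\rho_0=1,\qquad\rho_{s+1}=\frac1{d\theta}+\Big(1-\frac1d-\frac1{d\theta}\Big)\rho_s.$$
Hence $\rho_L\to1/(1+\theta)$, and $P_{i\epsilon}/b_{i\epsilon}$ at the root comes arbitrarily close to $1/(1+\eta_2)$.

Next, join a new column $j$ to the roots of $N$ copies of the tree by entries $(1-N^{-1/2})/N$, and complete the sums again. We still have $\eta_2=\theta$ for large $N$, and $r_j\to1/\rho_L$. So $P_{\epsilon j}/b_{\epsilon j}$ comes arbitrarily close to $1+\eta_2$. The two remaining bounds follow by transposition.

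### 7.3 The square test matrices of [4]

These $n\times n$ instances have substitution entries in $[1,2]$ and edit entries uniform in $(0,h]$, with $h$ fixed. With probability tending to $1$, the deletion entries and the insertion entries both sum to at least $nh/4$. Assume this.

Put $\xi_s=\sum_{v\in V_s}x_v$. Since $\xi_1\xi_2\le\sum_{i,j}b_{ij}\le n$, we may assume $\xi_2\le\sqrt n$. Then $x_i\ge1/(h+2\sqrt n)$ for all rows, so
$$\Delta:=\sum_ib_{i\epsilon}=\sum_jb_{\epsilon j}=\Omega(\sqrt n).$$
As $\Delta\le h\min(\xi_1,\xi_2)$, both $\xi_s$ are $\Theta(\sqrt n)$. By (3), all $x_v$ are $\Theta(n^{-1/2})$, and all $b_{ij}$ are $\Theta(1/n)$. The row sums of $\hat B\hat B^T$ and $\hat B^T\hat B$ are then at most $1-\Omega(\Delta/n)$, so $\tau=O(\sqrt n)$.

Theorem 4.3 gives $P_e=(1+O(n^{-1/2}))\,b_e$ for all operations. The gap of about 20% from the optimal assignment reported in [4] is therefore, for large $n$, a property of the law defined by $A$. The exact softmax shows the same gap.

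## 8 Conclusion

The Sinkhorn algorithm with deletions and insertions computes every entry of the mean ε-assignment with relative error $O(\eta)$ when $\eta\le1$, whatever the sizes of the two sets. The bounds on deletions and insertions are optimal, the gradients with respect to edit entries are correct up to $O(\eta\log(1/\eta))$, and zero edit entries are allowed when $\beta\tau$ is small. All these estimates rest on inequality (4), which also yields certified bounds at the cost of ordinary scaling steps.

Two questions remain open. We do not know whether the logarithm in Theorem 5.1 is necessary. We also do not know whether an $O(\eta)$ bound holds on non-bipartite graphs. Such a bound would need another argument, since the upper bound in (4) fails for a triangle with a pendant edge and small edit entries.
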